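# A short proof of the asymptotic equivalence of a positive diffusion drift and a Poisson intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a diffusion with small noise intensity $\varepsilon$, observed until it first reaches level one, whose drift is uniformly Lipschitz, bounded at the origin and bounded away from zero. Genon-Catalot, Larédo and Nussbaum showed that this experiment is asymptotically equivalent to a Gaussian white noise model and to a Poisson intensity model. Their proof depends on a functional Hungarian construction. We give a short proof under the same assumptions. The unit interval is divided into cells of a single size, and each cell is treated by a coupling of two real random variables, selected by a preliminary estimator. The same argument handles hitting times and Poisson counts. It bounds the Le Cam distances by $O(\varepsilon^\gamma)$ for every $\gamma<1/9$.

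*Key words and phrases.* Deficiency distance, diffusion process, inverse Gaussian regression, Poisson intensity, signal in white noise, Skorokhod embedding.

## 1. Introduction

Let $Y$ solve the stochastic differential equation

$$dY_t=f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0, \tag{1.1}$$

and suppose that it is observed until it first hits level 1. The unknown drift $f$ ranges over a class of uniformly Lipschitz functions, bounded at the origin and bounded below by a positive constant. Genon-Catalot, Larédo and Nussbaum (2002), hereafter GLN, proved that as $\varepsilon\to0$ this experiment is asymptotically equivalent to observing

$$dZ_u=f^{1/2}(u)\,du+\frac\varepsilon2\,dW_u,\qquad 0\le u\le1, \tag{1.2}$$

and also to observing a Poisson process on $[0,1]$ with intensity $\varepsilon^{-2}f$.

GLN first reduce the path to its passage times through a grid of levels, which leads to a regression model with inverse Gaussian data. They then apply the theorem of Grama and Nussbaum (1998) twice, to inverse Gaussian and to Poisson regression. Most of the difficulty lies in that theorem. Its proof localizes in both the parameter and the design variable, and uses a functional Komlós–Major–Tusnády theorem for non-identically distributed summands, which is proved in a separate paper. For the Poisson half there is another route, due to Brown, Carter, Low and Zhang (2004) and refined by Ray and Schmidt-Hieber (2018). It combines a local limit theorem with binomial quantile couplings at all finer dyadic scales, and does not treat inverse Gaussian data.

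The proof below uses one scale, and needs no strong approximation of a process and no local limit theorem. To see the idea, divide $[0,1]$ into $n$ cells, each carrying information of order $\lambda\asymp(n\varepsilon^2)^{-1}$. Making $f$ constant on cells costs $(n\varepsilon)^{-2}$ in squared Hellinger distance. The natural next step would be a variance stabilizing transformation in each cell. For Poisson counts this has an error of order $1/\lambda$ per cell (Brown et al. (2004), Theorem 4), hence $(n\varepsilon)^2$ in total. The two errors cannot both be small.

We instead use a transformation that is exact at a preliminary estimate of the cell parameter. If that estimate has error $h$, the cost in the cell is at most of order $\lambda^{1/p}h^2+\lambda^3h^6$, with $p$ as large as we wish. A moving average achieves $h$ of order $\varepsilon^{2/3}$, so the total cost is of order

$$n\varepsilon^{4/3}\lambda^{1/p}+(n\varepsilon)^{-2}.$$

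For large $p$ this tends to zero when $n$ is a power of $\varepsilon$ strictly between $\varepsilon^{-1}$ and $\varepsilon^{-4/3}$.

The contribution of this paper is the observation that this range of $n$ is available, together with the resulting proof. The individual devices have earlier sources.

- The accompanying diffusion of Section 3 is that of GLN.
- Coupling likelihood ratios, and splitting the sample to obtain a preliminary estimator, follow Le Cam (1986) and Nussbaum (1996).
- Lemma 1 is a one-dimensional case of the martingale embedding argument of Eldan, Mikulincer and Zhai (2020, Theorem 10 of the arXiv version), and we prove it in full. A sharper bound is due to Rio (2009).
- A binomial estimate similar in form to Lemma 2 is Theorem 5 of Brown et al. (2004).
- Skorokhod embedding and truncation of log-likelihoods were used by Grama and Neumann (2006) for local equivalence in autoregression, with smoothness above $5/2$. Binning was combined with a preliminary estimator by Meister and Reiß (2013) for non-regular regression.

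Grama and Nussbaum (1998, Remark 2.1) expected that stronger smoothness assumptions would allow a simpler construction. The Lipschitz condition, which GLN already impose, turns out to be enough. We do not recover the general regression theorem for all Hölder exponents above $1/2$, and our rate is slower than those given by the multiscale methods. Neither point affects the statements of GLN.

Section 2 defines the experiments and states the results. Section 3 discretizes the diffusion, and Section 4 treats a single cell. Section 5 assembles the cells and proves the Gaussian and Poisson approximations. Section 6 deduces the i.i.d. approximation.

## 2. Notations and main results

### 2.1. Definition of the experiments

Fix $0<m\le K$. The parameter set $\mathcal F$ consists of the functions $f:\mathbb R\to\mathbb R$ such that

$$f(x)\ge m,\qquad f(0)\le K,\qquad |f(x)-f(y)|\le K|x-y|\qquad(x,y\in\mathbb R).$$

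On $[0,1]$ these functions take values in $\Theta=[m,2K]$. Throughout, $0<\varepsilon\le1$. Given a number $n$ of cells, put

$$\theta_i=f\big((i-1)/n\big),\qquad i=1,\dots,n.$$

The inverse Gaussian law $IG(u,v)$ has density

$$\Big(\frac v{2\pi x^3}\Big)^{1/2}\exp\Big(-\frac{v(x-u)^2}{2u^2x}\Big),\qquad x>0.$$

Multiplication by $c>0$ turns it into $IG(cu,cv)$. For $\theta,c>0$, the time at which $\theta t+\varepsilon W_t$ first reaches $c$ has law $IG(c/\theta,c^2/\varepsilon^2)$.

We compare four experiments indexed by $f\in\mathcal F$.

- $\mathcal E_0^\varepsilon$: the solution of (1.1) is observed up to its first hitting time of 1, which is finite almost surely.
- $\mathcal E_1^\varepsilon$: the process (1.2) is observed.
- $\mathcal E_2^\varepsilon$: a Poisson process on $[0,1]$ with intensity $\varepsilon^{-2}f$ is observed.
- $\mathcal G^{n,\varepsilon}$: independent variables with laws $IG(\theta_i^{-1},n^{-1}\varepsilon^{-2})$, $i=1,\dots,n$, are observed.

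### 2.2. Statement of results

The numbering matches that of GLN's discussion paper version. The letter $C$ denotes constants depending only on $m$, $K$ and, from Section 4 on, a fixed integer $p$.

**Theorem 1.** *For all $n\ge1$,*
$$\Delta(\mathcal E_0^\varepsilon,\mathcal G^{n,\varepsilon})\le C\big((n\varepsilon)^{-1}+\varepsilon\big).$$
*In particular, the two experiments are asymptotically equivalent if $\varepsilon\to0$ and $n\varepsilon\to\infty$.*

**Corollary 1.** *If $\varepsilon\to0$ and $n\varepsilon\to\infty$, the hitting times of the levels $i/n$, $i=1,\dots,n$, are asymptotically sufficient in $\mathcal E_0^\varepsilon$.*

**Theorem 2.** *For every $\gamma<1/9$, $\ \Delta(\mathcal E_0^\varepsilon,\mathcal E_1^\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$.*

**Theorem 3.** *For every $\gamma<1/9$, $\ \Delta(\mathcal E_0^\varepsilon,\mathcal E_2^\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$.*

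**Corollary 2.** *Restrict the parameter to those $f\in\mathcal F$ with $\int_0^1f=1$, and let $\varepsilon=N^{-1/2}$ with $N$ an integer. As $N\to\infty$, $\mathcal E_0^\varepsilon$ is asymptotically equivalent to the experiment of $N$ i.i.d. observations with density $f$ on $[0,1]$.*

### 2.3. The Le Cam distance and other standard facts

For experiments $\mathcal E=(P_f)$ and $\mathcal G=(Q_f)$, the deficiency is

$$\delta(\mathcal E,\mathcal G)=\inf_M\sup_f\|MP_f-Q_f\|_{TV},$$

where $M$ ranges over Markov kernels. The distance $\Delta$ is the larger of the two deficiencies. Both $\delta$ and $\Delta$ satisfy the triangle inequality. For dominated experiments on Polish spaces, passing to a sufficient statistic gives an experiment at distance zero. A statistic is *asymptotically sufficient* for $(P_f)$ if it is sufficient for some $(\bar P_f)$ on the same space with $\sup_f\|P_f-\bar P_f\|_{TV}\to0$.

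Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\|P-Q\|_{TV}\le2H(P,Q)$, and $H^2$ is bounded by 2 and by the Kullback–Leibler divergence. It does not increase on taking marginals, and it is subadditive over products. If two joint laws have the same first marginal, their $H^2$ is the mean of $H^2$ between the conditional laws.

In both $\mathcal E_1^\varepsilon$ and $\mathcal E_2^\varepsilon$, the laws belonging to bounded nonnegative functions $f$ and $g$ satisfy

$$H^2=2-2\exp\Big(-\frac{\|\sqrt f-\sqrt g\|_2^2}{2\varepsilon^2}\Big)\le\varepsilon^{-2}\|\sqrt f-\sqrt g\|_2^2, \tag{2.1}$$

where the norm is that of $L^2[0,1]$.

Besides basic Itô calculus, we use the classical embedding theorem for a single random variable (Hall and Heyde (1980), Theorem A.1).

**Skorokhod embedding.** *Let $p\ge2$ be an integer, and let $E\zeta=0$ and $E\zeta^{2p}<\infty$. On some filtered probability space there are a Brownian motion $B$ and a stopping time $\tau$ such that $B_\tau$ has the law of $\zeta$, $E\tau=E\zeta^2$ and $E\tau^p\le c_pE\zeta^{2p}$. The constant $c_p$ depends only on $p$.*

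## 3. An accompanying diffusion experiment

**Proof of Theorem 1 and Corollary 1.** Let $T_i$ be the first time a path reaches $i/n$, with $T_0=0$. Construct $\bar Y$ one cell at a time by

$$d\bar Y_t=\theta_i\,dt+\varepsilon\,dW_t\quad\text{for }T_{i-1}<t\le T_i,\qquad\bar Y_0=0.$$

Let $P_f$ and $\bar P_f$ be the laws of $Y$ and $\bar Y$ stopped at $T_n$. By the strong Markov property, the pieces

$$\bar Y_{T_{i-1}+t}-(i-1)/n,\qquad0\le t\le T_i-T_{i-1},$$

are independent. The $i$th piece is distributed as $\theta_it+\varepsilon W_t$ run until it reaches $1/n$. Hence under $\bar P_f$ the variables $n(T_i-T_{i-1})$ form the experiment $\mathcal G^{n,\varepsilon}$.

The processes $Y$, $\bar Y$ and $\varepsilon W$ all reach 1 almost surely, and their drifts grow at most linearly. Girsanov's formula therefore applies up to $T_n$. It shows that the density of $\bar P_f$ with respect to the law of the stopped process $\varepsilon W$ is

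$$\exp\Big\{\varepsilon^{-2}\sum_{i=1}^n\Big(\frac{\theta_i}n-\frac{\theta_i^2}2(T_i-T_{i-1})\Big)\Big\}.$$

So $(T_1,\dots,T_n)$ is sufficient for $(\bar P_f)$, and this experiment is equivalent to $\mathcal G^{n,\varepsilon}$. The same formula gives the Kullback–Leibler divergence of $\bar P_f$ from $P_f$, and hence

$$H^2(\bar P_f,P_f)\le\frac1{2\varepsilon^2}\sum_{i=1}^nE\int_{T_{i-1}}^{T_i}\big(f(\bar Y_t)-\theta_i\big)^2dt. \tag{3.1}$$

Here the stochastic integral in the log-likelihood ratio has mean zero because the right side is finite, as we now check.

Let $D_t=\theta t+\varepsilon W_t$ with $\theta\in\Theta$, and let $\sigma$ be its hitting time of $1/n$. The polynomial

$$g(x)=\frac{x^3}{3\theta}-\frac{\varepsilon^2x^2}{2\theta^2}+\frac{\varepsilon^4x}{2\theta^3},$$

which also occurs in Lemma 4 of GLN, satisfies

$$\theta g'(x)+\frac{\varepsilon^2}2g''(x)=x^2,\qquad \theta g'(x)=\Big(x-\frac{\varepsilon^2}{2\theta}\Big)^2+\frac{\varepsilon^4}{4\theta^2}>0.$$

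By Itô's formula and monotonicity of $g$,

$$E\int_0^{\sigma\wedge t}D_u^2\,du=Eg(D_{\sigma\wedge t})\le g(1/n)\le\frac Cn(n^{-2}+\varepsilon^4).$$

Let $t\to\infty$ and use the Lipschitz condition in (3.1). This gives $H^2(\bar P_f,P_f)\le C((n\varepsilon)^{-2}+\varepsilon^2)$, which proves both statements. □

## 4. A bound for a single cell

For $\lambda>0$ and $\theta\in\Theta$, define three laws $P^j_{\lambda,\theta}$ by the table below. Each has density $\exp\{a(\theta)x-\lambda b(\theta)\}$ with respect to a measure not depending on $\theta$. Its mean is $\lambda\mu(\theta)$ and its cumulant generating function is $\lambda\psi_\theta(z)$.

| $j$ | $P^j_{\lambda,\theta}$ | $a(\theta)$ | $b(\theta)$ | $\mu(\theta)$ | $\psi_\theta(z)$ |
|---|---|---|---|---|---|
| 0 | $IG(\lambda/\theta,\lambda^2)$ | $-\theta^2/2$ | $-\theta$ | $1/\theta$ | $\theta-\sqrt{\theta^2-2z}$ |
| 1 | $N(2\lambda\sqrt\theta,\lambda)$ | $2\sqrt\theta$ | $2\theta$ | $2\sqrt\theta$ | $2\sqrt\theta\,z+z^2/2$ |
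| 2 | $\mathrm{Po}(\lambda\theta)$ | $\log\theta$ | $\theta$ | $\theta$ | $\theta(e^z-1)$ |

We use three properties that can be read from the table.

**(A) Common Fisher information.** In each row $b'=a'\mu$ and $a'\mu'=1/\theta$. The functions $a$ and $\mu$ are smooth on $\Theta$, with derivatives bounded away from zero. If $X\sim P^j_{\lambda,s}$, the score
$$S=a'(s)\big(X-\lambda\mu(s)\big)$$
has mean zero and variance $\lambda/s$, whatever $j$ is.

**(B) Splitting.** We have $P^j_{\lambda,\theta}*P^j_{\lambda',\theta}=P^j_{\lambda+\lambda',\theta}$, and the sum of the two independent observations is sufficient for $\theta$.

**(C) Moments.** Let $V$ be a sum of independent variables with laws $P^j_{\lambda_l,\vartheta_l}$, where $\vartheta_l\in\Theta$ and $\Lambda=\sum_l\lambda_l\ge1$. Then $E(V-EV)^{2q}\le C_q\Lambda^q$ for every integer $q\ge1$. Indeed, each cumulant of $V$ is $O(\Lambda)$, and a central moment of order $2q$ is a sum of products of at most $q$ cumulants.

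From now on fix an integer $p\ge2$.

**Lemma 1.** *Let $\lambda\ge1$ and $s\in\Theta$. The score $S$ of $P^j_{\lambda,s}$ can be coupled with a variable $G\sim N(0,\lambda/s)$ so that $E(S-G)^2\le C\lambda^{1/p}$.*

**Proof.** Let $r=\lfloor\lambda\rfloor$. By (B), $S$ is distributed as a sum of $r$ independent copies of the score $\zeta$ of $P^j_{\lambda/r,s}$. Since $1\le\lambda/r<2$, (C) gives $E\zeta^{2p}\le C$. Take independent Skorokhod embeddings $(B^l,\tau_l)$ of $\zeta$, $l=1,\dots,r$, and run them simultaneously. Put

$$A_t=\#\{l:\tau_l\ge t\},\qquad\alpha(t)=EA_t.$$

Define a continuous martingale $\beta$, starting at zero, by

$$d\beta_t=A_t^{-1/2}\sum_{l=1}^r\mathbf 1_{\{\tau_l\ge t\}}\,dB^l_t\quad\text{while }A_t>0,\qquad d\beta_t=dB^1_t\quad\text{afterwards}.$$

Its quadratic variation is $t$, so it is a Brownian motion. Set

$$S=\sum_{l=1}^rB^l_{\tau_l}=\int_0^\infty\sqrt{A_t}\,d\beta_t,\qquad G=\int_0^\infty\sqrt{\alpha(t)}\,d\beta_t.$$

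Then $S$ has the required law. The variable $G$ is centred Gaussian with variance $\int_0^\infty\alpha(t)\,dt=rE\tau_1=\lambda/s$.

Since $A_t$ is binomial, $\operatorname{Var}A_t\le\alpha(t)$. For $x\ge0$ and $y>0$, the quantity $(\sqrt x-\sqrt y)^2$ is at most $(x-y)^2/y$ and at most $x+y$. Therefore

$$E\big(\sqrt{A_t}-\sqrt{\alpha(t)}\big)^2\le\min\{1,2\alpha(t)\}.$$

Markov's inequality gives $\alpha(t)\le Crt^{-p}$. By the Itô isometry,

$$E(S-G)^2\le\int_0^\infty\min\{1,Crt^{-p}\}\,dt\le Cr^{1/p}.\qquad\square$$

**Lemma 2.** *Let $\lambda\ge1$ and $j\in\{0,2\}$. Let $(P_\theta)$ and $(Q_\theta)$ be the families $(P^j_{\lambda,\theta})$ and $(P^1_{\lambda,\theta})$, in either order. For each $s\in\Theta$ there is a Markov kernel $M_s$ such that, for all $\theta\in\Theta$,*

$$H^2(M_sP_\theta,Q_\theta)\le C\big\{\lambda^{1/p}(\theta-s)^2+\lambda^3(\theta-s)^6\big\}.$$

**Proof.** The score is an invertible affine function of the observation, and in the Gaussian family it has law $N(0,\lambda/s)$. Lemma 1 therefore provides a joint law $\pi$ of a pair $(X,\tilde X)$, with marginals $P_s$ and $Q_s$, whose scores satisfy $E_\pi(S-\tilde S)^2\le C\lambda^{1/p}$. Let $M_s$ be the conditional law of $\tilde X$ given $X$. It does not depend on $\theta$.

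Write $h=\theta-s$. Since $H^2\le2$, we may assume that $\lambda h^2\le1$. Put

$$\ell=\log\frac{dP_\theta}{dP_s}(X),\qquad\tilde\ell=\log\frac{dQ_\theta}{dQ_s}(\tilde X).$$

The probability measures $e^\ell\pi$ and $e^{\tilde\ell}\pi$ have second marginals $M_sP_\theta$ and $Q_\theta$. Hence

$$H^2(M_sP_\theta,Q_\theta)\le E_\pi\big(e^{\ell/2}-e^{\tilde\ell/2}\big)^2.$$

For real $u$ and $v$,

$$(e^{u/2}-e^{v/2})^2\le(u-v)^2+u^6e^u+v^6e^v.$$

If $\max(u,v)\le1$, this follows from the mean value theorem. Otherwise it holds because the left side is at most $e^{\max(u,v)}$. The factors $e^\ell$ and $e^{\tilde\ell}$ change the parameter from $s$ to $\theta$, so

$$H^2(M_sP_\theta,Q_\theta)\le E_\pi(\ell-\tilde\ell)^2+E_{P_\theta}\ell^6+E_{Q_\theta}\tilde\ell^{\,6}. \tag{4.1}$$

By (A) and Taylor's formula,

$$\begin{aligned}\ell&=\big(a(\theta)-a(s)\big)\big(X-\lambda\mu(s)\big)-\lambda\int_s^\theta a'(t)\big(\mu(t)-\mu(s)\big)\,dt\\&=\big(h+O(h^2)\big)S-\frac{\lambda h^2}{2s}+O(\lambda|h|^3),\end{aligned}\tag{4.2}$$

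where the $O$-terms are nonrandom and uniform in $s,\theta\in\Theta$. The same expansion holds for $\tilde\ell$, with $\tilde S$ in place of $S$. The terms $\lambda h^2/(2s)$ cancel in the difference. Since $\lambda h^2\le1$,

$$E_\pi(\ell-\tilde\ell)^2\le C(\lambda^{1/p}h^2+\lambda h^4+\lambda^2h^6)\le C\lambda^{1/p}h^2.$$

The first line of (4.2) also gives $|\ell|\le C|h|\,|X-\lambda\mu(\theta)|+C\lambda h^2$. By (C),

$$E_{P_\theta}\ell^6\le C(\lambda^3h^6+\lambda^6h^{12})\le C\lambda^3h^6,$$

and the same bound holds for $\tilde\ell$. Substituting in (4.1) completes the proof. □

## 5. Exponential family regression, white noise and Poisson approximation

Choose

$$n=\lceil\varepsilon^{-10/9}\rceil,\qquad\lambda=\frac1{2n\varepsilon^2}\le\varepsilon^{-8/9}, \tag{5.1}$$

and take $\varepsilon$ small enough that $\lambda\ge1$. Let $\mathcal R_j(\lambda)$ be the experiment, indexed by $f\in\mathcal F$, of $n$ independent observations with laws $P^j_{\lambda,\theta_i}$. Define $\mathcal R_j(2\lambda)$ in the same way.

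**Lemma 3.** *In each $\mathcal R_j(\lambda)$ there are estimators $s_1,\dots,s_n$, with values in a finite subset of $\Theta$, such that $E(s_i-\theta_i)^6\le C\varepsilon^4$ for all $i$ and all $f\in\mathcal F$.*

**Proof.** Call the observations $U_1,\dots,U_n$, and let $k=\lceil n\varepsilon^{2/3}\rceil\le n$. Choose a set $J_i$ of $k$ consecutive indices containing $i$, and put

$$\bar U_i=(k\lambda)^{-1}\sum_{l\in J_i}U_l.$$

By the Lipschitz condition, $|E\bar U_i-\mu(\theta_i)|\le C(k-1)/n\le C\varepsilon^{2/3}$. By (C), $E(\bar U_i-E\bar U_i)^6\le C(k\lambda)^{-3}\le C\varepsilon^4$.

Let $s_i$ minimize $|\mu(s)-\bar U_i|$ over a fixed finite $\varepsilon$-net of $\Theta$, taking the smallest minimizer. Then

$$|\mu(s_i)-\mu(\theta_i)|\le2|\bar U_i-\mu(\theta_i)|+C\varepsilon.$$

The claim follows because $|\mu'|$ is bounded away from zero. □

**Lemma 4.** *For $j\in\{0,2\}$, $\ \Delta\big(\mathcal R_j(2\lambda),\mathcal R_1(2\lambda)\big)\le C\varepsilon^{1/9-4/(9p)}$.*

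**Proof.** Write $\mathcal R_j$ for $\mathcal R_j(\lambda)$, and let $\otimes$ denote independent observation with the same $f$. By (B), $\mathcal R_j(2\lambda)$ is equivalent to $\mathcal R_j\otimes\mathcal R_j$, and $\mathcal R_1(2\lambda)$ to $\mathcal R_1\otimes\mathcal R_1$. We convert one factor at a time, using the other to estimate $f$.

Let $l\in\{j,1\}$, and let $(U,X)$ be observed in $\mathcal R_l\otimes\mathcal R_j$. Keep $U$ and compute $s_1,\dots,s_n$ from it. Then apply the kernel $M_{s_i}$ of Lemma 2 to $X_i$, independently for each $i$. This defines a Markov kernel that does not depend on $f$.

Given $U$, the new variables have law $\bigotimes_iM_{s_i}P^j_{\lambda,\theta_i}$. By Lemmas 2 and 3, the squared Hellinger distance between the output and the corresponding law in $\mathcal R_l\otimes\mathcal R_1$ is at most

$$\sum_{i=1}^nE\,H^2\big(M_{s_i}P^j_{\lambda,\theta_i},P^1_{\lambda,\theta_i}\big)\le Cn\big(\lambda^{1/p}\varepsilon^{4/3}+\lambda^3\varepsilon^4\big)\le C\varepsilon^{2/9-8/(9p)}.$$

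The last step uses (5.1). Lemma 2 holds in both directions, so the same argument bounds the reverse deficiency. Thus

$$\Delta(\mathcal R_l\otimes\mathcal R_j,\ \mathcal R_l\otimes\mathcal R_1)\le C\varepsilon^{1/9-4/(9p)}.$$

Taking $l=j$ leads from $\mathcal R_j\otimes\mathcal R_j$ to $\mathcal R_j\otimes\mathcal R_1$. Exchanging the factors and taking $l=1$ leads on to $\mathcal R_1\otimes\mathcal R_1$. □

**Proof of Theorems 2 and 3.** We claim that

$$\Delta\big(\mathcal E_j^\varepsilon,\mathcal R_j(2\lambda)\big)\le C\varepsilon^{1/9},\qquad j=0,1,2. \tag{5.2}$$

For $j=0$ this follows from Theorem 1, since multiplying the observations of $\mathcal G^{n,\varepsilon}$ by $2\lambda$ gives $\mathcal R_0(2\lambda)$.

For $j=1,2$, follow Brown and Low (1996) and replace $f$ by the step function $\bar f$ equal to $\theta_i$ on the $i$th cell $[(i-1)/n,i/n)$. We have $|\sqrt f-\sqrt{\bar f}|\le C/n$. By (2.1), the laws change by at most $C/(n\varepsilon)\le C\varepsilon^{1/9}$ in Hellinger distance.

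After this replacement, the Gaussian likelihood depends only on the rescaled increments

$$2\varepsilon^{-2}\big(Z_{i/n}-Z_{(i-1)/n}\big)\sim N\big(4\lambda\sqrt{\theta_i},\,2\lambda\big).$$

The Poisson likelihood depends only on the cell counts, which have laws $\mathrm{Po}(2\lambda\theta_i)$. These sufficient statistics have independent components and form $\mathcal R_1(2\lambda)$ and $\mathcal R_2(2\lambda)$ respectively. This proves (5.2).

By (5.2), Lemma 4 and the triangle inequality, any two of $\mathcal E_0^\varepsilon,\mathcal E_1^\varepsilon,\mathcal E_2^\varepsilon$ are within $C\varepsilon^{1/9-4/(9p)}$ of each other. Given $\gamma<1/9$, choose $p$ so large that this exponent exceeds $\gamma$. □

## 6. The i.i.d. approximation

The remaining step is the usual Poissonization argument, which goes back to Le Cam. Versions appear in Nussbaum (1996), Brown et al. (2004) and Low and Zhou (2007).

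**Proof of Corollary 2.** Let $\mathcal D_N$ be the i.i.d. experiment, and let $\mathcal P_t$ be the Poisson experiment with intensity $tf$. By Theorem 3 it suffices to show that $\Delta(\mathcal D_N,\mathcal P_N)\to0$. Put $r=N^{3/5}$, and take $N$ so large that $r\le N/2$.

Let $t\in\{N-r,N\}$. In $\mathcal P_t$, the histogram estimator $\hat f$ with $\lceil N^{1/3}\rceil$ equal cells has squared bias and integrated variance of order $N^{-2/3}$. Hence

$$E\|\hat f^{1/2}-f^{1/2}\|_2^2\le m^{-1}E\|\hat f-f\|_2^2\le CN^{-2/3}.$$

Superimpose on the data a new Poisson process with intensity $r\hat f$. Using intensity $rf$ instead would produce $\mathcal P_{t+r}$ exactly. Applying (2.1) conditionally on the data therefore gives

$$\delta(\mathcal P_t,\mathcal P_{t+r})\le C(rN^{-2/3})^{1/2}\to0.$$

From $\mathcal D_N$, keep the first $\nu$ observations, where $\nu\sim\mathrm{Po}(N-r)$ is independent of the data. This produces $\mathcal P_{N-r}$ unless $\nu>N$. From $\mathcal P_{N+r}$, draw $N$ points at random without replacement. This produces $\mathcal D_N$ unless there are fewer than $N$ points. By Chebyshev's inequality, both exceptional events have probability at most $2N/r^2\to0$.

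The chains $\mathcal D_N\to\mathcal P_{N-r}\to\mathcal P_N$ and $\mathcal P_N\to\mathcal P_{N+r}\to\mathcal D_N$ now show that both deficiencies tend to zero. □
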